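# Incompressibility of Local Experience in Federated Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to solve a Markov decision process (MDP) whose states are divided among several agents. The Federated-Q protocol (FedQ) of Jin et al. (2024) uploads $D$ Q-values per round and contracts the error by a factor $\gamma_{\rm fed}$ set by the leakage between regions. We determine the price of doing better. Let $H$ be the effective horizon, and let the target error $\varepsilon\ge H^{-O(1)}$ be at least ten times smaller than the guarantee of FedQ after $R\le\sqrt H$ rounds. Up to logarithms and a factor $H^{o(1)}$, reaching it in $R$ rounds costs
$$D\cdot\frac HR\,\gamma_{\rm fed}^2\,(H/\varepsilon)^{2/R}$$
bits in the worst case. The lower bound holds for arbitrary protocols, with two agents and two actions. For one round and leakage at least $1/H$, the cost matches the minimax sample complexity $DH^3/\varepsilon^2$. Thus an MDP cannot in general be summarized in substantially fewer bits than the raw experience needed to learn it.

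## 1 Introduction

Large control problems are often spread over agents that each operate in one part of the state space. Jin et al. (2024) formalize this as federated control. Their protocol FedQ lets each agent solve its own region against the current values of the other regions and upload only a Q table. Its convergence rate depends on the probability of leaking out of a region in one step.

This leaves open whether the repeated exchange is necessary. An agent might describe its region once, in a message far smaller than its data, and let the server combine the descriptions. Such compression is possible for graph cuts (see Andoni et al., 2014) and for Markov chains (Cohen et al., 2017). Failing that, a better encoding might still converge faster than FedQ with messages of the same size.

Existing lower bounds exclude neither possibility. The hard instances for sample complexity (Azar et al., 2013) are difficult to learn but short to describe. Salgia and Chi (2024) bound the communication of a class of averaging Q-learning algorithms. Ziomek et al. (2022) study value prediction from distributed offline data. The round bound of Shihab (2026) relies on a communication network of large diameter, which a server removes. In the other direction, the sample-reuse method of Jin et al. (2025) yields protocols with $\tilde O(R+H^2/R^2)$ bits per state-action pair once $R$ exceeds a polylogarithm.

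Our lower bound turns a region into the verifier of an interactive proof, with the policy as prover. This view of MDPs goes back to Papadimitriou (1985), and verifiers with public coins and small memory were studied by Goldwasser et al. (2015). The difficulty here is that the verifier's memory multiplies the number of states, which would erase any gain per state-action pair. We overcome it with homogeneous polynomials. They let different memory contents store almost independent data, while every stored symbol remains checkable from every memory content.

The other ingredients are known:

- Fingerprinting (Freivalds, 1977), local decoding (see Yekhanin, 2012) and random access codes (Ambainis et al., 2002) enter the verifier.
- Parities of a large random table (Aumann et al., 2002), the hypercontractive argument of Kahn et al. (1988) and pointer chasing (Nisan and Wigderson, 1993) enter the communication bound.
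- Monotone variance reduction (Sidford et al., 2018), leave-one-out analysis (Agarwal et al., 2020), variance penalties (Li et al., 2024), and discount reduction with sample reuse (Jin et al., 2025) enter the upper bound.

Our contributions are as follows.

- **Incompressibility.** A summary of a transition kernel that preserves optimal Q functions needs $|\mathcal S||\mathcal A|H^{3-o(1)}/\varepsilon^2$ bits. The empirical model is therefore an essentially optimal compression. Markov chains need a factor of about $H$ fewer bits.
- **The trade-off between rounds, bits, accuracy and leakage.** We prove the formula in the abstract, through a protocol RefQ and a matching lower bound.
- **Optimality of FedQ.** For up to $H^{1/2-o(1)}$ rounds and inverse-polynomial accuracy, no protocol with messages the size of Q tables improves the error guarantee of FedQ by a factor of ten.

## 2 Preliminaries

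In this section, we fix notation for classical control and then recall FedQ.

### 2.1 Classical Control

An MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$ has rewards in $[0,1]$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Its optimal value and Q functions are $V^\star$ and $Q^\star$. We write $PV(s,a)=\sum_{s'}\mathcal P(s'|s,a)V(s')$.

A vector $U$ is a *supersolution* if $U(s)\ge\mathcal R(s,a)+\gamma PU(s,a)$ for all $(s,a)$. Every supersolution satisfies $U\ge V^\star$.

### 2.2 Federated Control and FedQ

Regions $\mathcal S_1,\dots,\mathcal S_N$ cover $\mathcal S$. The leakage is at most $p\in(0,1]$ if $\mathcal P(\mathcal S\setminus\mathcal S_k|s,a)\le p$ for all $k$ and all $(s,a)\in\mathcal S_k\times\mathcal A$. Put
$$D=|\mathcal A|\sum_k|\mathcal S_k|,\qquad \gamma_{\rm fed}=\frac{\gamma p}{1-\gamma(1-p)}\asymp\min\{1,pH\}.$$

Given a vector $V$, the *local MDP* of agent $k$ stops upon leaving $\mathcal S_k$ and pays $V$ at the state reached. Its optimal Q function is monotone in $V$. It equals $Q^\star$ on $\mathcal S_k$ when $V=V^\star$, and it is $\gamma_{\rm fed}$-Lipschitz in $V$ for the maximum norm (Jin et al., 2024, Lemmas 5.1 and 5.3). FedQ iterates this map, and has error at most $\gamma_{\rm fed}^RH$ after $R$ rounds.

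## 3 Communication in Federated Control

In this section, we define general protocols and then measure their progress against FedQ.

### 3.1 General Protocols

The state and action sets, the regions, $\gamma$ and $p$ are public. Agent $k$ knows $\mathcal R$ and $\mathcal P$ on $\mathcal S_k\times\mathcal A$. Computation and shared randomness are unrestricted. Lower bounds in this model also apply to agents that only have samples.

In each round, every agent uploads a bit string that may depend on its own region and on all uploads of earlier rounds. After $R$ rounds the server outputs $\hat Q$. The protocol is *$\varepsilon$-accurate* if $\|\hat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $2/3$ on every instance. Its *cost* is the worst-case total number of uploaded bits.

We may assume that the regions are disjoint. Otherwise, use states $(s,k)$ with $s\in\mathcal S_k$, keep the label $k$ while the process stays in $\mathcal S_k$, and switch to a fixed owner of the new state when it leaves. This preserves $Q^\star$, $D$ and the leakage.

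### 3.2 Acceleration over FedQ

Define $\rho$ and $\Phi$ by
$$\varepsilon=H(\rho\gamma_{\rm fed})^R,\qquad \Phi=\frac{H}{R\rho^2}=\frac HR\,\gamma_{\rm fed}^2\Big(\frac H\varepsilon\Big)^{2/R}.$$
Thus $\rho$ is the additional contraction per round that the target requires. FedQ reaches the target if $\rho\ge1$, so we consider $\rho\le1$.

## 4 RefQ: A Refined Federated-Q Protocol

In this section, we first describe a refinement step at the server and then combine it with local planning. Let $L=\log(DH^2/\varepsilon)$.

### 4.1 The Refinement Step

The step takes a discount $\beta$, a number $h\ge1/(1-\beta)$, a range $\Delta$, a ratio $\sigma\in(0,1]$ and a table $\tilde c$. For each $(s,a)$ it also takes $J$ pairs $(s_i,s_i')$ of independent samples from $\mathcal P(\cdot|s,a)$. Put $\xi=\sigma\Delta/(12h)$ and
$$\varphi(u,v)=\frac{u+v}2-\frac{\sigma(u-v)^2}{8\Delta},\qquad \hat Ez(s,a)=\frac1J\sum_{i=1}^J\varphi\big(z(s_i),z(s_i')\big).$$
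The step returns the fixed point $x\in[0,\Delta]^{\mathcal S}$ of
$$\hat Tz(s)=\operatorname{clip}_{[0,\Delta]}\Big(\min_a\{\tilde c(s,a)+\beta\hat Ez(s,a)\}-4\xi\Big).$$
On $[0,\Delta]^2$ the partial derivatives of $\varphi$ are nonnegative and sum to one. Hence $\hat T$ is a monotone $\beta$-contraction. We write $\hat P$ for the empirical kernel of the same samples.

### 4.2 The Protocol

**Algorithm 1 (RefQ).** Put $V_0=H\mathbf 1$, $\Delta_r=H(\rho\gamma_{\rm fed})^r$, $\xi_r=\Delta_r/(48H)$ and $J=\Theta(HL/\rho^2)$. For $r=1,\dots,R$, with $V=V_{r-1}$:

1. If $p\le1/H$, the agents solve their local MDPs to obtain $Q$ and $U=\max_aQ$, and we set $(\Delta,\sigma)=(\gamma_{\rm fed}\Delta_{r-1},\rho/4)$. Otherwise they take $Q=\mathcal R+\gamma PV$ and $U=V$, and we set $(\Delta,\sigma)=(\Delta_{r-1},\rho\gamma_{\rm fed}/4)$.
2. They upload $\tilde Q$ and $\tilde U$, obtained by rounding up to multiples of $\xi_r/4$. For each $(s,a)$ they also upload $J$ fresh pairs and $J$ exit samples. An exit sample equals $s'\notin\mathcal S_k$ with probability $\mathcal P(s'|s,a)/p$, and is blank otherwise.
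3. The server forms $\bar Q$ by subtracting from $\tilde Q$ the average of $\gamma p(V-\tilde U)$ over the exit samples, counting blanks as zero. It runs the refinement step with $\beta=\gamma$, $h=H$ and $\tilde c=\tilde U-\bar Q$. It sets $V_r=\tilde U-x+H\xi_r/4$.

Return $\hat Q=\bar Q-\gamma\hat Px$ from the last round.

When $R$ exceeds a constant multiple of $L^2$, RefQ instead applies the refinement step at a shorter horizon and reuses its samples. Appendix A gives this variant.

## 5 Regions as Verifiers

In this section, we define a family of functions and then build a region that checks statements about them.

### 5.1 Pointers, Claims and Tables

Fix $\eta\in(0,1)$ and an integer $K\ge1$. In the lower bound, asymptotic notation refers to $H\to\infty$ with $\eta,K$ fixed, and $R\le\sqrt H$. Let $k_0=\lceil17/\eta\rceil$, and let $b$ be the power of two in $[H^{1/k_0},2H^{1/k_0})$. Put
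$$q=b^{10Kk_0}\ge H^{10K},\qquad \ell=6k_0,\qquad n=15\ell,\qquad \Lambda=\lceil7K\log_2H\rceil.$$
Let $d$ be the largest power of two not exceeding $H/(2Rb^3)$. Let $m\le H^{2K}$ be a power of two, chosen later. We use fields $\mathbb K\subset\mathbb F$ of sizes $b$ and $q$, both of characteristic two.

A *pointer* is a matrix $M\in\mathbb F^{n\times n}$. A *claim* is a pair $(x,y)\in\mathcal C=\mathbb F^n\times\mathbb F^n$. The claims that are true for $M$ form the subspace $G(M)=\{(x,Mx):x\in\mathbb F^n\}$.

Regard $\Omega=\mathcal C^2$ as a vector space over $\mathbb K$. Its dimension $\nu$ is a constant. Let $\mathcal H$ be the space of homogeneous polynomials of degree $b-1$ on $\Omega$. Distinct members of $\mathcal H$ are distinct functions, and
$$\dim\mathcal H=\binom{b+\nu-2}{\nu-1}\ge\frac{b^{\nu-1}}{(\nu-1)!}\ge\frac{q^{4n}}{b^2}.$$
The sum $\sum_{\lambda\in\mathbb K}\lambda^t$ vanishes for $0\le t<b-1$ and equals $1$ for $t=b-1$. Consequently,
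$$\sum_{\lambda\in\mathbb K}F(\omega+\lambda v)=F(v)\qquad\text{for all }F\in\mathcal H\text{ and }\omega,v\in\Omega.\tag{1}$$

A pointer $M$ determines $\ell$ *addresses*. Split its first $14\ell$ columns into $\ell$ blocks. Block $l$ consists of:

- a matrix $Z_l\in\mathbb F^{n\times10}$;
- a column whose leading bits give $(i_l,u_l)\in[d]\times[m]$;
- a column $x_l$;
- two columns forming an element $w_l\in\mathcal C$.

Put $v_l=((x_l,Mx_l),w_l)\in\Omega$. The $l$-th address is $(Z_l,i_l,u_l,v_l)$.

Fix a $\mathbb K$-basis $(E_j)$ of $\mathbb F^{n\times n}$, which has constant size. A *table* $A$ assigns a polynomial $A_{j,l,Z,i,u}\in\mathcal H$ to every tuple of indices. It defines a map on pointers,
$$f_A(M)=\sum_{j,l}A_{j,l,Z_l,i_l,u_l}(v_l)\,E_j.$$
For each $(j,l)$, the number of free symbols in the table is
$$W=q^{10n}dm\dim\mathcal H\ge q^{14n}dm/b^2.\tag{2}$$

We also need a short random encoding of a vector $\phi\in\{0,1\}^m$. Write $\phi/\sqrt m=\sum_t\hat\phi_t\chi_t$, where the $\chi_t$ are the rows of a Hadamard matrix. Then $\sum_t\hat\phi_t^2\le1/m$, so $\sum_t|\hat\phi_t|\le1$. Let $\mu_\phi$ give mass $|\hat\phi_t|$ to $\operatorname{sign}(\hat\phi_t)\chi_t$ and the remaining mass to $0$. It has mean $\phi/\sqrt m$ and is supported in a fixed set of $2m+1$ vectors. For $m=1$ it is the point mass at $\phi$.

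### 5.2 The Verifier

The verifier receives a claim $c'=(x',y')$ about $f_A(M)$ and outputs a claim $c$ about $M$. It never stores $M$, and relies on the policy to answer questions about it.

To *fold* a claim $w$ is to replace $c$ by $c+\zeta w$, with a fresh uniform $\zeta\in\mathbb F$. To *ask* $x$ is to let the policy announce $y$, supposedly $Mx$, and then fold $(x,y)$. Columns of $M$ are obtained by asking unit vectors. The program always uses the announced values in place of the true ones. Write $\omega=(c,c')$.

**Algorithm 2 (Verifier).** Set $c=0$. For each $(j,l)$ in turn:

- The policy announces $\alpha\in\mathbb K$, supposedly $A_{j,l,Z_l,i_l,u_l}(v_l)$.
- Run $\Lambda$ phases. A phase repeats the audit below, and ends after each audit with probability $1/(bd)$.
- Replace $y'$ by $y'+\alpha E_jx'$.

The *final test* outputs $c$ if $y'=0$, and otherwise halts in LOSE.

**Audit.**

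1. Ask for the columns $w_l$ and $x_l$, and last ask $x_l$ itself. This gives an announced value $v$ of $v_l$.
2. For $\lambda\in\mathbb K$ in a fixed order, the policy announces $\alpha_\lambda\in\mathbb K$. The last value is forced by $\sum_\lambda\alpha_\lambda=\alpha$, and only the running sum of earlier values is stored. After the $t$-th announcement, stop with probability $1/(b-t+1)$. Keep the current $(\lambda,\alpha_\lambda)$, replace $\omega$ by $\omega+\lambda v$, and erase $v$ and the sum.
3. The policy announces $Z\in\mathbb F^{n\times10}$, supposedly $Z_l$.
4. In one transition, draw $i\in[d]$ and $z\in\mathbb F^{10}$ uniformly, and draw $\chi\sim\mu_\phi$, where
$$\phi(u)=\mathbf 1\{A_{j,l,Z,i,u}(\omega)\ne\alpha_\lambda\}.$$
Store $i$, $\chi$ and the claim $(\bar z,Zz)$, and erase $Z$. Here $\bar z\in\mathbb F^n$ equals $z$ on the indices of the columns $Z_l$ and is zero elsewhere.
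5. Fold that claim. Ask for $w_l$ and for the column giving $(i_l,u_l)$. Replace $c'$ by $c'+\lambda w_l$. Apply the check, and erase the audit's temporary values.

There are two versions of the check.

- The *hard check* has $m=1$. It halts in LOSE if $i=i_l$ and $\chi=1$.
- The *soft check* has a parameter $\kappa\le1/3$. It halts in WIN with probability $\kappa/d$, and in LOSE with probability $\kappa\mathbf 1\{i=i_l\}(1+\chi(u_l))$.

The configurations of this program are the states of an MDP with two actions. The policy makes announcements one bit at a time, and its action is ignored elsewhere. WIN and LOSE are absorbing. The state set does not depend on $A$.

In steps 3 and 4 a configuration contains only $j$, $l$, the phase, $\alpha$, $\lambda$, $\alpha_\lambda$, $\omega$ and a prefix of $Z$. This gives $O(b^3q^{14n}\log H)$ states. Every other configuration holds $\omega$, at most five further vectors of $\mathbb F^n$, and smaller registers with at most $q^3$ joint values. Hence
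$$\text{a verifier has }o(b^4q^{14n})\text{ states.}\tag{3}$$

From any configuration and under any policy, the expected number of remaining audits is $O(bd\log H)$. Each takes $O(b\log H)$ steps. The remaining duration $T$, even with one extra entry step, therefore satisfies
$$\mathbb ET\le b^3d\le\frac H{2R},\qquad \mathbb E\gamma^T\ge1-\frac1{2R}.\tag{4}$$

## 6 Analysis

In this section, we bound the cost of RefQ, establish the properties of the verifier, and then state the lower bound and its consequences. Proofs are in Appendices A–D.

### 6.1 Cost of RefQ

**Lemma 6.1 (Accuracy of refinement).** *Let $U$ be a supersolution of an MDP with discount $\beta$ and arbitrary real rewards. Put $x^\star=U-V^\star$ and $c=U-\mathcal R-\beta PU$. Suppose that $x^\star\le\Delta$ and $\|\tilde c-c\|_\infty\le\xi$, and that these quantities are independent of the samples. If $J\ge60h\sigma^{-2}\ln(30Dh/(\sigma\delta))$, then with probability at least $1-\delta$ the vector $U-x$ is a supersolution, and*
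$$0\le x^\star-x\le\sigma\Delta,\qquad\|\hat Px-Px^\star\|_\infty\le2\sigma\Delta.$$

**Theorem 6.1 (Upper bound).** *If $\rho\le1$ and $R\le\sqrt H$, then RefQ is $\varepsilon$-accurate, uses at most $R$ rounds, and has cost $O(D\Phi L^6)$.*

### 6.2 Properties of the Verifier

Fix a pointer $M$, and let $Z_l,i_l,u_l$ denote its true addresses. A *lie* is an answer $y\ne Mx$ or an announcement $Z\ne Z_l$. An audit is *clean* if no lie has occurred in the run by the end of its step 3. A *catch* is a clean audit in which $i=i_l$ and $\phi(u_l)=1$.

**Lemma 6.2 (Completeness and soundness).** *The following hold for either check.*

*(a) If the input lies in $G(f_A(M))$, some policy never lies, is never caught, never fails the final test, and outputs only claims in $G(M)$.*

*(b) Under any policy, given the history up to a first lie, the probability of an output in $G(M)$ is at most $H^{-8K}$.*

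*(c) If the input lies outside $G(f_A(M))$, a deterministic policy produces an output with no lie and no catch with probability at most $H^{-7K}$.*

For the soft check, give reward $1$ to WIN, $0$ to LOSE and $1/2$ to the other states. Call $2V^\star(s)/H-1$ the *excess* of $s$. A family of states indexed by claims *marks $M$ with gap $g$* if the excess is $0$ on $G(M)$ and at most $-g$ elsewhere.

**Lemma 6.3 (Propagation of a gap).** *Suppose that the output states of a soft verifier mark $M$ with gap $g\in(0,1]$, and that $\kappa=g/b^2$. Then its input states mark $f_A(M)$ with gap $g/(3b^2\sqrt m)$.*

### 6.3 Lower Bound for Arbitrary Protocols

We say that $X$ is *$\delta$-uniform given $Y$* if its conditional law has expected total variation distance at most $\delta$ from the uniform law.

**Lemma 6.4 (Unpredictability of a table).** *Let $A$ and $M$ be independent and uniform. If a function $\pi$ takes at most $2^{W/b}$ values, then $f_A(M)$ is $H^{-2}$-uniform given $(\pi(A),M)$.*

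Let $A^1,A^2,M_0$ be independent and uniform. Agent 1 holds $A^1$, and agent 2 holds $(A^2,M_0)$. Define $M_t=f_{A^1}(M_{t-1})$ for odd $t$ and $M_t=f_{A^2}(M_{t-1})$ for even $t\ge2$. Agent 1 *owns* the odd pointers and agent 2 the even ones.

**Lemma 6.5 (One pointer per round).** *In any $R$-round protocol of cost at most $W/(4b)$, the pointer $M_R$ is $RH^{-2}$-uniform given the view of the server.*

**Theorem 6.2 (Lower bound).** *Fix $\eta\in(0,1)$ and an integer $K\ge1$, and let $H$ be sufficiently large. Suppose that $p\in(0,1]$, $1\le R\le\sqrt H$ and*
$$H^{1-K}\le\varepsilon\le\gamma_{\rm fed}^RH/10.$$
*There is a family of federated control problems with two disjoint regions, two actions, leakage $p$ and $H^{O_{\eta,K}(1)}$ states on which every $\varepsilon$-accurate $R$-round protocol has cost at least $H^{-\eta}D\Phi$.*

***Remark* 1:** In their common range, the two theorems give the following costs per state-action pair, up to logarithms and $H^{o(1)}$.

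| Rounds | Bits per pair |
|---|---|
| $1$ | $\gamma_{\rm fed}^2H^3/\varepsilon^2$ |
| $2$ | $\gamma_{\rm fed}^2H^2/\varepsilon$ |
| $\log(H/\varepsilon)\le R\le\sqrt H$ | $H/R$ |

***Remark* 2:** A protocol that uploads $\tilde O(D)$ bits per round has cost $\tilde O(RD)$. This is below $H^{-\eta}D\Phi$ when $R\le H^{1/2-\eta}$. In the range of Theorem 6.2, no such protocol achieves error $\gamma_{\rm fed}^RH/10$. The contraction factor $\gamma_{\rm fed}$ of FedQ is therefore optimal.

**Corollary 6.1 (Incompressibility of MDPs).** *Fix $\eta$ and $K$, let $H$ be sufficiently large, and let $H^{1-K}\le\varepsilon\le H/20$. There is a family of transition kernels with two actions and $H^{O_{\eta,K}(1)}$ states with the following property. Suppose that a randomized summary of the kernel determines $Q^\star$ within $\varepsilon$, with probability at least $2/3$, for each reward function supplied afterwards. Then the summary has at least $|\mathcal S||\mathcal A|H^{3-\eta}/\varepsilon^2$ bits in the worst case.*

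***Remark* 3:** Storing $\tilde O(H^3/\varepsilon^2)$ transitions per pair is enough, by Lemma 6.1 with $U=H\mathbf 1$. For a Markov chain, Hoeffding's inequality shows that $\tilde O(H^2/\varepsilon^2)$ samples from the discounted occupancy of each state are enough. A second action thus costs a factor $H^{1-o(1)}$ in description length.

## 7 Conclusion

We have determined, up to subpolynomial factors, the communication needed to outperform FedQ in any number of rounds up to $\sqrt H$. With leakage at least $1/H$, a single round costs as much as sharing the experience, so agents must interact in order to send substantially less.

The lower bound concerns worst-case instances whose size is a large polynomial in $H$, and a server that outputs the Q function. RefQ uploads simulated transitions and has no privacy guarantee. Replacing $H^{-\eta}$ by a logarithmic factor, and finding the cost for $R>\sqrt H$, are left open here.

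## A Cost of RefQ

**Proof of Lemma 6.1.** Let $\iota=\ln(30Dh/(\sigma\delta))$. Fix $(s,a)$ and a vector $z\in[0,\Delta]^{\mathcal S}$ independent of the samples at $(s,a)$. Write $\operatorname{Var}z$ for its variance under $\mathcal P(\cdot|s,a)$.

Each summand of $\hat Ez$ has mean $Pz-\sigma\operatorname{Var}z/(4\Delta)$. It lies between its two arguments, so its variance is at most $2\operatorname{Var}z$. By Bernstein's inequality, except with probability $2e^{-\iota}$, the deviation of $\hat Ez$ from its mean is at most
$$2\sqrt{\frac{\iota\operatorname{Var}z}J}+\frac{\Delta\iota}J\le\frac{\sigma\operatorname{Var}z}{4\Delta}+\frac{5\Delta\iota}{\sigma J}.$$
The last term is at most $\xi$, so
$$Pz-\frac{\sigma\operatorname{Var}z}{2\Delta}-\xi\le\hat Ez\le Pz+\xi.\tag{5}$$

**Supersolution property.** For $u\in\xi\mathbb Z\cap[0,\Delta]$, let $x^{s,u}$ be the fixed point of $\hat T$ with coordinate $s$ frozen at $u$. It does not depend on the samples at $s$, so we may apply (5) to it. Contraction gives $\|x-x^{s,u}\|_\infty\le|x(s)-u|$, which is at most $\xi$ for some $u$. Hence $\hat Ex\le Px+3\xi$ at $(s,a)$.

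If $x(s)>0$, then $x(s)\le\tilde c+\beta\hat Ex-4\xi\le c+\beta Px$. If $x(s)=0$, the same conclusion follows from $c\ge0$. Thus $U-x$ is a supersolution, and in particular $x\le x^\star$.

**Accuracy.** Let $\psi(t)=(1-\sigma)t+\sigma t^2/(2\Delta)$ and $y=\psi(x^\star)$. On $[0,\Delta]$ the function $\psi$ is convex, nondecreasing and 1-Lipschitz, with $\psi(0)=0$ and $\psi(t)\ge t-\sigma\Delta/2$. Since $x^\star(s)\le c+\beta Px^\star$ and $c\ge0$,
$$y(s)\le c+\beta\psi(Px^\star)=c+\beta\Big(Py-\frac{\sigma\operatorname{Var}x^\star}{2\Delta}\Big)\le\tilde c+\beta\hat Ey+2\xi.$$
The last step uses $\operatorname{Var}y\le\operatorname{Var}x^\star$ and (5). Therefore $y\le\hat Ty+6\xi$. Monotonicity and contraction give $y\le x+6h\xi=x+\sigma\Delta/2$, and so $x^\star-x\le\sigma\Delta$.

Finally, Hoeffding's inequality gives $|\hat Px^\star-Px^\star|\le\sigma\Delta$ except with probability $2e^{-\iota}$. This yields the last assertion. We have used at most $D(12h/\sigma+3)$ events, with total failure probability at most $\delta$. ∎

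**Proof of Theorem 6.1.** Let $C$ be a sufficiently large absolute constant.

**Few rounds ($R\le CL^2$).** We show by induction that $V_r$ is a supersolution with $V_r-V^\star\le\Delta_r$. This holds for $r=0$.

In round $r$, the vector $V$ is a supersolution of every local MDP. Section 2.2 then gives $V^\star\le U\le V$ and $U-V^\star\le\Delta$ in both cases of step 1. Let $P^{\rm out}$ be the part of $P$ that leaves the current region. Then
$$\mathcal R+\gamma PU=Q-\gamma P^{\rm out}(V-U)\le Q\le U,$$
so $U$ is a supersolution.

If $p\le1/H$, then $\gamma p\le2\gamma_{\rm fed}/H$ and $0\le V-U\le\Delta_{r-1}$. By Hoeffding's inequality, $O(L/\rho^2)$ exit samples estimate $\gamma P^{\rm out}(V-U)$ within $\xi_r/2$. If $p>1/H$, then $V-U=0$. Including rounding, $\bar Q$ is within $\xi_r$ of $\mathcal R+\gamma PU$, and $\tilde c$ is within $\xi_r$ of $c$.

In both cases $\sigma\Delta=\Delta_r/4$, so $\xi=\xi_r$. Also $\sigma\ge\rho/12$, because $\gamma_{\rm fed}\ge1/3$ when $p>1/H$. Lemma 6.1 shows that $U-x$ is a supersolution with error at most $\Delta_r/4$. The entries of $V_r-(U-x)$ lie in $[H\xi_r/4,(H+1)\xi_r/4]$. As $\gamma(H+1)\le H$, the vector $V_r$ is a supersolution, and its error is at most $\Delta_r$.

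Since $Q^\star=\mathcal R+\gamma PU-\gamma Px^\star$, the output error is at most $\xi_R+\Delta_R/2\le\varepsilon$. A suitable constant in $J$ makes the total failure probability at most $1/3$. The cost is $O(RDHL^2/\rho^2)=O(D\Phi L^6)$.

**Many rounds ($R>CL^2$).** Put $\theta=R/(CL^2H)\in(1/H,1)$. For $V\in[0,H]^{\mathcal S}$, let $\mathcal FV$ be the optimal value of the MDP with discount $\gamma(1-\theta)$ and reward $\mathcal R+\gamma\theta PV$. This MDP has horizon at most $1/\theta$, and $H\mathbf 1$ is a supersolution of it. The map $\mathcal F$ fixes $V^\star$ and has Lipschitz constant
$$\frac{\gamma\theta}{1-\gamma(1-\theta)}\le1-\frac1{2\theta H}.$$

To approximate $\mathcal FV$, start from $H\mathbf 1$ and apply the refinement step $I$ times with $\sigma=1/2$, halving $\Delta$ each time. Each application takes one round, in which the agents upload the rounded table $\tilde c$. The $i$-th application uses the $i$-th of $I$ independent batches of $O(L/\theta)$ pairs per $(s,a)$. These batches are uploaded once, in round 1.

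Put $\alpha=\varepsilon/(8H)$ and $T=\lceil2\theta H\ln(4H/\varepsilon)\rceil$. Starting from $V=0$, perform $T$ such approximations. After each, round down to a freshly and uniformly shifted grid of spacing $\alpha$, and clip at zero.

Compare this with the ideal sequence, which uses the exact map $\mathcal F$ and the same shifts. The ideal sequence is independent of the batches. By Lemma 6.1, with probability at least $0.9$, the approximations started from all ideal iterates have error at most $H2^{-I}$. A grid point falls this close to a coordinate of an exact image with total probability at most $2TDH2^{-I}/\alpha$. This is at most $0.1$ for some $I=O(L)$. Outside these events, the two sequences coincide by induction.

The last ideal iterate has error at most $He^{-T/(2\theta H)}+2\theta H\alpha\le\varepsilon/2$. One more round uploads $\mathcal R+\gamma PV$ to precision $\varepsilon/2$. There are $TI+1\le R$ rounds for large $C$. Since $R\le\sqrt H$ and $\rho\le1$, the cost is $O(DL^3/\theta+DRL)=O(D\Phi L^5)$. ∎

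## B Properties of the Verifier

**Proof of Lemma 6.2.** (a) Let the policy answer truthfully. With $F=A_{j,l,Z_l,i_l,u_l}$, let it announce $\alpha=F(v_l)$ and $\alpha_\lambda=F(\omega+\lambda v_l)$. By (1), this respects the constraint in step 2, and no catch occurs.

Every claim added to $c$ lies in $G(M)$. Step 5 undoes the change made to $c'$ in step 2. The final value of $y'$ is therefore its initial value plus $f_A(M)x'$, which is zero.

(b) Suppose that $c$ and $w$ do not both lie in $G(M)$. Then $c+tw\in G(M)$ for at most one $t\in\mathbb F$. Except with probability $b/q$ over $\zeta$, we thus have $c+(\zeta+\lambda)w\notin G(M)$ for every $\lambda\in\mathbb K$. This covers both a fold and the shift in step 2, because that shift adds to $c$ a $\mathbb K$-multiple of the claim folded last.

A false answer is folded at once. A false $Z$ makes $(\bar z,Zz)$ false except with probability $1/q$, and that claim is folded next. Hence $c$ leaves $G(M)$ and stays outside, unless one of these exceptions occurs. By (4), their total probability is at most $(1+Hb)/q\le H^{-8K}$.

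(c) If there is no lie and every $\alpha$ is correct, the final test fails. So consider the first incorrect $\alpha$, and an audit of it with no lie before step 2.

The values that the deterministic policy would announce in step 2, if never stopped, are fixed at the start of that step. By (1), at least one of them differs from $F(\omega+\lambda v_l)$. The stopping index is uniform, so such a value is selected with probability at least $1/b$. The policy then either lies about $Z$ or is caught with probability $1/d$.

Each audit of this $\alpha$ thus produces a lie or a catch with conditional probability at least $\pi_0=1/(bd)$. A phase is completed with neither with probability at most
$$\sum_{t\ge1}\pi_0(1-\pi_0)^{2t-1}\le\frac12.$$
All $\Lambda$ phases are so completed with probability at most $2^{-\Lambda}\le H^{-7K}$. ∎

**Proof of Lemma 6.3.** Let $T$ be the duration of a run. Let $Y$ be $\gamma^T$ times the excess of the state where it ends. The excess of an input state is the maximum of $\mathbb EY$ over deterministic policies. Let $T_0$ be the time of the first lie.

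**Runs with a lie.** On such a run,
$$Y\gamma^{-T_0}\le-g\gamma^{T-T_0}+2\cdot\mathbf 1\{\text{WIN}\}+g\,\mathbf 1\{\text{output in }G(M)\}.$$
Given the history up to $T_0$, the probability of WIN is at most $(\kappa/d)\cdot O(bd\log H)=o(g)$. By (4) and Lemma 6.2(b),
$$\mathbb E[Y;\text{lie}]\le-\frac g4\,\mathbb E[\gamma^{T_0};\text{lie}].$$

**Runs without a lie.** For a clean audit, let $t$ be the time at which its check is completed. This time is determined at the end of step 3. Using the true addresses, put
$$X=\kappa/d-\kappa\mathbf 1\{i=i_l\}(1+\chi(u_l))\ge-2\kappa.$$
Since $\mu_\phi$ has mean $\phi/\sqrt m$, the conditional mean of $X$ at the end of step 3 is $-\kappa/\sqrt m$ times the conditional probability of a catch.

If there is no lie in step 5, halting at this check contributes $\gamma^tX$ in conditional expectation. Summing $\gamma^tX$ over all clean audits includes at most one extra term, from an audit whose step 5 contains the first lie. That term is at least $-2\kappa\gamma^{T_0}$. Outputs contribute at most zero, and failing the final test contributes $-\gamma^T$. Therefore
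$$\mathbb E[Y;\text{no lie}]\le-\frac\kappa{\sqrt m}\,\mathbb E\sum_{\text{catches}}\gamma^t+2\kappa\,\mathbb E[\gamma^{T_0};\text{lie}]-\mathbb E[\gamma^T;\text{no lie, final test fails}].$$

**Combining the bounds.** Let $\mathcal B$ be the event of a lie, a catch or a failed final test. Since $g/4-2\kappa\ge\kappa$,
$$\mathbb EY\le-\frac\kappa{\sqrt m}\,\mathbb E[\gamma^T;\mathcal B]\le0.$$
For a true input, the policy of Lemma 6.2(a) has $\mathbb EY=0$.

For a false input, a run outside $\mathcal B$ either produces an output with no lie and no catch, or halts at a check without a lie. The first has probability $o(1)$ by Lemma 6.2(c). The second has probability at most $(3\kappa/d)\cdot O(bd\log H)=o(1)$. By (4), $\mathbb E[\gamma^T;\mathcal B]\ge1/3$. Hence $\mathbb EY\le-g/(3b^2\sqrt m)$. ∎

## C Information in the Uploads

**Proof of Lemma 6.4.** The last $\ell$ coordinates of $x_1,\dots,x_\ell$ form an invertible matrix except with probability $2/q$. In that case the last $\ell$ columns of $M$ make $(Mx_l)_l$ uniform given the other columns. At a total cost of $3/q$, we may therefore take the addresses to be independent and uniform, with each $v_l$ uniform on $\Omega\setminus\{0\}$.

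Choose $\mathcal I\subset\Omega\setminus\{0\}$ such that evaluation on $\mathcal I$ is a bijection from $\mathcal H$ to $\mathbb K^{\mathcal I}$. Every invertible $\mathbb K$-linear image of $\mathcal I$ has the same property. Generate $v_l$ by choosing a uniform invertible map $\Gamma_l$ and then a uniform point of $\Gamma_l\mathcal I$. Condition on the maps.

In binary coordinates, the table is now a family of independent uniform bits $X_{t,l,e}$, with $t\le n^2\log_2q$, $l\le\ell$ and $e\le W$. The $t$-th bit of $f_A(M)$ is $\bigoplus_lX_{t,l,e_l}$, where $\mathbf e=(e_l)$ is uniform on $[W]^\ell$. By a hybrid argument, the distance from uniform is at most the sum over $t$ of the expected bias of this bit given $\pi(A)$, $X_{<t}$ and $\mathbf e$.

Fix $t$ and $X_{<t}$, and put $s=2W/b$. Except with probability $2^{-W/b}$, the fiber $\mathcal X$ of $\pi$ that contains $X_{\ge t}$ has density at least $2^{-s}$. For such a fiber define
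$$\psi_{\mathbf e}=\prod_l(-1)^{X_{t,l,e_l}},\qquad \beta_{\mathbf e}=\mathbb E[\psi_{\mathbf e}\mid\mathcal X],\qquad \Psi=\sum_{\mathbf e}\beta_{\mathbf e}\psi_{\mathbf e}.$$
A polynomial of degree $\ell$ in uniform signs satisfies $\|\Psi\|_s\le(s-1)^{\ell/2}\|\Psi\|_2$ for $s\ge2$ (O'Donnell, 2014, Theorem 9.21). Together with Hölder's inequality, this gives
$$\|\Psi\|_2^2=\mathbb E[\Psi\mid\mathcal X]\le2\|\Psi\|_s\le2s^{\ell/2}\|\Psi\|_2.$$
Hence
$$\mathbb E_{\mathbf e}|\beta_{\mathbf e}|\le W^{-\ell/2}\|\Psi\|_2\le2(2/b)^{\ell/2}=O(H^{-3}).$$
Summing over the $O(\log H)$ output bits and adding the exceptional probabilities gives at most $H^{-2}$. ∎

**Proof of Lemma 6.5.** Fix all coins. Let the owner of $M_t$ append it to its upload in round $t+1$. This is possible because $M_{t-1}$ was appended one round earlier. Let $\Pi_t$ be the resulting transcript after $t$ rounds. It is the transcript of a deterministic protocol on independent inputs, so the inputs remain independent given $\Pi_t$.

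Let $\delta_t$ be the expected distance of $M_t$ from uniform given $\Pi_t$. Then $\delta_0=0$. Let agent $k$ own $M_{t+1}$, and let $Y$ consist of $\Pi_t$ and the upload of agent $k$ in round $t+1$. Write $\delta(y,M)$ for the distance of $f_{A^k}(M)$ from uniform given $Y=y$.

Given $\Pi_t$, the rest of $\Pi_{t+1}$, including $M_t$, depends only on the other agent's input. It is therefore conditionally independent of $(A^k,Y)$. For an independent uniform pointer $M'$, it follows that
$$\delta_{t+1}=\mathbb E\,\delta(Y,M_t)\le\delta_t+\mathbb E\,\delta(Y,M').$$

Conditioning also on $M_0$ and the other table can only increase the last term. After this conditioning, $Y$ is a function of $A^k$ with at most
$$3^{W/(4b)+2R+1}q^{n^2R}\le2^{W/b}$$
values, where the third symbol separates messages. Lemma 6.4 gives $\delta_{t+1}\le\delta_t+H^{-2}$. The view of the server is a function of $\Pi_R$ and the coins. ∎

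## D Lower Bound for Federated Control

**Proof of Theorem 6.2.** We connect verifiers by *hand-offs*. The output state for a claim $c$ stays in place with probability $1-p$. Otherwise it moves to an input state for $c$ in the other region. The expected discount over a hand-off is
$$\sum_{t\ge1}p(1-p)^{t-1}\gamma^t=\gamma_{\rm fed}.$$
Each verifier has its own WIN and LOSE. Thus only hand-offs leak, and the leakage is $p$.

Let $\mathbf e_1$ be the first unit vector and put $T=\lceil H^2\rceil$. In each of two cases, we construct instances from $(A^1,A^2,M_0)$ on which an accurate output yields a list of at most $T+1$ vectors containing $M_R\mathbf e_1$.

**Case 1: $\rho>b^{-3}$.** Take $m=1$. Region $k$ is the hard verifier for $A^k$, and hands its outputs to the other region. At each input state of region 2, one action starts the verifier. The other action stays in place with reward $\mathbf 1\{c\in G(M_0)\}$. All other rewards are zero.

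Consider an input state $c$ in the region of the owner of $M_R$. If $c\in G(M_R)$, apply Lemma 6.2(a) and (4) a total of $R$ times. Its value is at least
$$H\gamma_{\rm fed}^R\Big(1-\frac1{2R}\Big)^R\ge5\varepsilon.$$

Now let $c\notin\bigcup_{t\le T}G(M_t)$, and follow a deterministic optimal policy. Let $c=c_0,c_1,\dots$ be the successive input claims. A reward after exactly $t\le T$ hand-offs requires the process to be in region 2 with $c_t\in G(M_0)$. In that case there is an $i\le t$ with
$$c_{i-1}\notin G(M_{t-i+1}),\qquad c_i\in G(M_{t-i}),$$
and the $i$-th run uses the table that maps $M_{t-i}$ to $M_{t-i+1}$.

Under the hard check, a catch in a run without lies leads to LOSE. By Lemma 6.2(b) and (c), each of the events above therefore has probability at most $2H^{-7K}$. The value of $c$ is at most
$$H\big(2T^2H^{-7K}+\gamma^T\big)\le H^{1-K}\le\varepsilon.$$
The required list consists of the vectors $y$ for which the input state $(\mathbf e_1,y)$ has estimated value at least $3\varepsilon$.

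**Case 2: $\rho\le b^{-3}$.** Since $\rho^R\ge\varepsilon/H\ge H^{-K}$, we have $R\le Kk_0$. Let $m$ be the largest power of two not exceeding $(15b^2\rho)^{-2}$. Then $1\le m\le H^{2K}$.

Layer $0$ belongs to agent 2. It has an absorbing state for each claim $c$, with reward $\frac12\mathbf 1\{c\in G(M_0)\}$. These states mark $M_0$ with gap $g_0=1$.

For $1\le t\le R$, layer $t$ is a soft verifier belonging to the owner of $M_t$. It uses that agent's table and hands its outputs to layer $t-1$. Put
$$g_t=\Big(\frac{\gamma_{\rm fed}}{3b^2\sqrt m}\Big)^t,$$
and use $\kappa=\gamma_{\rm fed}g_{t-1}/b^2$ in layer $t$.

A hand-off multiplies the excess by $\gamma_{\rm fed}$. By Lemma 6.3 and induction, the inputs of layer $t$ mark $M_t$ with gap $g_t$. Our choice of $m$ gives $g_R\ge(5\rho\gamma_{\rm fed})^R\ge5\varepsilon/H$. True and false claims in layer $R$ thus differ in value by at least $5\varepsilon/2$, and an accurate output determines $M_R$.

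**Counting bits.** In both cases each region is determined by the input of its agent. Suppose that the cost is at most $W/(4b)$. By Lemma 6.5, the server produces a list of the required kind with probability at most $(T+1)q^{-n}+RH^{-2}<2/3$. An $\varepsilon$-accurate protocol therefore has cost greater than $W/(4b)$.

There are $O(1)$ verifiers, so (3) gives $D\le b^4q^{14n}=H^{O(1)}$. We also have $d\ge H/(4Rb^3)$, and $m\ge b^{-6}\rho^{-2}$ in both cases. By (2),
$$\frac W{4b}\ge\frac{Ddm}{4b^7}\ge\frac{D\Phi}{16b^{16}}\ge4H^{-\eta}D\Phi\tag{6}$$
for large $H$. ∎

**Proof of Corollary 6.1.** Use the instances above with $R=1$ and $p=1$. Then $D=|\mathcal S||\mathcal A|$ and $\Phi=\gamma^2H^3/\varepsilon^2\ge H^3/(4\varepsilon^2)$. In both cases the kernel depends only on the tables, and the rewards depend only on $M_0$.

Fix the coins and $A^2$. If the summary has at most $W/(4b)$ bits, Lemma 6.4 shows that $M_1$ is $H^{-2}$-uniform given the summary and the rewards. An accurate Q function yields a list of at most $T+1$ vectors containing $M_1\mathbf e_1$. It is therefore obtained with probability $o(1)$. Inequality (6) completes the proof. ∎
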